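\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\mathrm{d}}

\title{Polylogarithmically Many Local Solutions in Parameter Estimation\\
for Analytic Models on Bounded Domains with Noisy Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we count the local solutions of nonlinear least squares problems.
We consider a real-analytic model with bounded inputs and with $d$ parameters ranging over a compact polytope.
The $m$ responses are independent, with bounded first moments and with densities at most $1/\sigma$, where $\sigma\le1$.
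We show that, with probability $1-\delta$, the stationary points produce only $O(\log^d(2m/(\sigma\delta)))$ distinct fitted vectors.
The bound is uniform over all experimental designs, and the model need not be identifiable, regular, or correctly specified.
The exponent $d$ is best possible for this class of models.
Without compactness, we prove an expected count of $O(m^{2d}\sigma^{-d})$ for bounded analytic models definable in $\R_{\rm an,exp}$, provided the responses have bounded $d$-th moments.
Finally, we apply the results to mixtures of heterogeneous populations.
For a mixture of $S$ logistic curves observed at equally spaced times with fixed Gaussian noise, the expected number of locally optimal fits is $O(\log^{3S-1}m)$ under box constraints, but at least of order $m^S$ when the upper bounds are removed.
\end{abstract}

\section{Introduction}

Parameters of biological models are usually estimated by minimizing a non-convex objective over a constrained set.
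The standard procedure is to run a local solver from many initial points and keep the best result.
How much this procedure reveals depends on how many different results the solver can return.

Wu, Wang, Garner, Leder and Zhang \cite{WWGLZ} designed a second-order local solver, cubic regularized Newton with affine scaling (CRNAS), for use inside such a multi-start scheme.
They tested it on mixtures of Hill and logistic curves.
They also pointed out a gap in the reasoning behind multi-start: for these problems, it is difficult to confirm even that the local solutions are finite in number.
We ask how many there are, and how their number changes as more data are collected.

Sontag \cite{Sontag} studied this question for analytic models.
He showed that, for generic data, the critical points give rise to countably many fitted functions, and to finitely many under further assumptions.
His bound for sums of sigmoids comes from Khovanskii's theory \cite{Kho} and is at least exponential in the number $m$ of observations.
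Auer, Herbster and Warmuth \cite{AHW} constructed data for which a single sigmoid with $d$ unbounded weights has $\lfloor m/d\rfloor^d$ local minima.
Better upper bounds use extra structure.
Algebraic models can be handled by degree counts \cite{DHOST}, and sums of sigmoids with rational weights become algebraic after an exponential substitution \cite{LL}.
Mei, Bai and Montanari \cite{MBM} matched the critical points of the empirical and population risks when the latter is strongly Morse.
That hypothesis fails for mixtures in which two subpopulations can merge or one can disappear.

We show that the observation noise, which is already part of the statistical model, keeps the count small without any of these hypotheses.
For an analytic model with compact input and parameter sets, the number of stationary fits is polylogarithmic in $m$ and in the inverse noise level, with high probability.
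The result holds for every design, and its exponent is sharp.
For a large class of models with unbounded parameters, the expected count is polynomial.
The difference between these two regimes is real, and it occurs in the logistic model of \cite{WWGLZ}.
We know of no earlier subexponential bound for that model which holds for arbitrary observation times.

Several ideas in the proofs come from elsewhere.
Combining polynomial approximation, B\'ezout's theorem and a quantitative Sard estimate is a method of Yomdin \cite{YC}; related coarse zero counts appear in \cite{BPPSS}.
Monomial charts for subanalytic families are used in \cite{CPW,BN}.
Bounds for random equations that improve on the known worst-case bounds were obtained for fewnomials in \cite{BET} and for definable hypersurfaces in \cite{BLN}.
Our main new step is a uniform finite generation lemma.
Locally in the parameters, the sensitivities at all design points are bounded analytic combinations of the sensitivities at boundedly many of them.

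The paper is structured as follows: Section~\ref{sec:method} sets up the problem and states the upper bounds; Section~\ref{sec:bench} shows that the main bound is sharp; Sections~\ref{sec:drug} and~\ref{sec:logistic} treat the drug response and logistic growth models of \cite{WWGLZ}; Section~\ref{sec:concl} discusses limitations; the appendix contains the proofs.

\section{Methodology}\label{sec:method}

\subsection{Optimization Framework}

A model is a function $f(x;\theta)$ of an input $x\in X\subseteq\R^p$ and a parameter $\theta\in\Theta\subseteq\R^d$, where $d\ge1$.
We assume that linear equality constraints have been eliminated, and that $\Theta$ is given by finitely many weak or strict linear inequalities.
A \emph{design} is any list $x_1,\dots,x_m\in X$, with repetitions allowed.
Given responses $y\in\R^m$, we consider
\begin{equation}\label{eq:ls}
\min_{\theta\in\Theta}\ L(\theta)=\frac12\sum_{j=1}^m\bigl(y_j-F_j(\theta)\bigr)^2,
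\qquad F_j(\theta)=f(x_j;\theta).
\end{equation}

We call $\theta\in\Theta$ \emph{stationary} if the derivative of $L$ vanishes along the face of $\Theta$ that contains $\theta$ in its relative interior.
All local minimizers and all KKT points are stationary.
So is every limit in $\Theta$ of the $\epsilon$-approximate first-order points of \cite{WWGLZ}, taken with the logarithmic barrier and $\epsilon\to0$.
Indeed, a direction parallel to the limiting face has bounded local norm along such a sequence.

Stationary points need not be isolated.
For example, the traits of a subpopulation with zero weight do not affect the fit.
We therefore follow \cite{Sontag} in counting fits rather than parameters, and set
\[
N=\#\{F(\theta):\theta\in\Theta\text{ is stationary}\},\qquad F=(F_1,\dots,F_m).
\]
In particular, $N$ bounds the number of different objective values at stationary points.
If $F$ is injective, then $N$ is the number of stationary points.

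\begin{assumption}\label{as:noise}
The responses $y_j$ are independent, each has a density bounded by $1/\sigma$, and $\E|y_j|\le R$, where $0<\sigma\le1\le R$.
\end{assumption}

\noindent The means of the responses need not lie on the model.
We treat two classes of models.

\begin{assumption}\label{as:compact}
The sets $X$ and $\Theta$ are compact, and $f$ is real-analytic on a neighborhood of $X\times\Theta$.
\end{assumption}

\noindent This includes an analytic observable of an ordinary differential equation that depends analytically on the state and the parameters, provided the solutions exist on the whole observation interval for all $\theta\in\Theta$.

\begin{assumption}\label{as:definable}
There is an open set $\mathcal U\supseteq\Theta$ such that $f(x;\cdot)$ is analytic on $\mathcal U$ for each $x\in X$.
The function $f:X\times\mathcal U\to\R$ is definable, and it is bounded on $X\times\Theta$.
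\end{assumption}

\subsection{Definable Sets}

A set or map is \emph{definable} if it is definable in the structure $\R_{\rm an,exp}$.
This means that it can be described by finitely many logical operations from polynomials, the exponential function, and analytic functions restricted to compact boxes.
It is \emph{globally subanalytic} if the unrestricted exponential is not needed.
A definable \emph{family} is the collection of fibers of one definable set.
We use the following standard facts \cite{vdD,vdDM}.
They hold in both classes, and the objects they produce again form families.
\begin{itemize}
\item[(D1)] The members of a family can be partitioned into a bounded number of cells, which are connected analytic submanifolds.
The partition can be made compatible with finitely many given families of sets.
Finitely many given families of maps can be made analytic and of constant rank on each cell.
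\item[(D2)] One can definably choose a point in each nonempty member of a family.
\item[(D3)] The number of connected components is bounded over the members of a family.
\end{itemize}

\subsection{Overview of the Counting Analysis}

Throughout, $C$ and $c$ denote positive constants that depend only on the model $(f,X,\Theta)$, unless stated otherwise.
Our main result is the following; the proof can be found in Appendix~\ref{ap:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:noise} and~\ref{as:compact} hold.
For every design and every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
N\le C\log^d\Bigl(\frac{2mR}{\sigma\delta}\Bigr).
\]
In particular, $N$ is finite almost surely and $\E N\le C\log^d(2mR/\sigma)$.
\end{theorem}

It is tempting to replace $L$ by a polynomial of logarithmic degree and apply B\'ezout's theorem.
That argument sees only stationary points whose Hessians are not extremely small.
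Noise does not guarantee this near merging subpopulations or for clustered designs, because there the Jacobian of $F$ can be arbitrarily close to singular.
We instead use the stationarity condition to express a few of the responses as functions of the parameter and of the tangent space of the model.
This square system remains bounded when the Jacobian degenerates.

The same square system yields a polynomial bound without compactness, proved in Appendix~\ref{ap:poly}.

\begin{theorem}\label{thm:poly}
Suppose Assumptions~\ref{as:noise} and~\ref{as:definable} hold and $\E|y_j|^d\le R^d$ for all $j$.
For every design,
\[
\E N\le C\,m^{2d}(R/\sigma)^d .
\]
\end{theorem}

These bounds control how quickly a multi-start scheme stops finding new fits.

\begin{corollary}
Suppose Assumptions~\ref{as:noise} and~\ref{as:compact} hold.
Suppose a local solver returns stationary points, and that its runs are independent and identically distributed given the data.
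Then the probability that the $n$-th run returns a fit not seen before is at most $Cn^{-1}\log^d(2mR/\sigma)$.
\end{corollary}

\begin{proof}
Given the data, let $\pi_1,\dots,\pi_N$ be the probabilities of the different fits.
The conditional probability in question is $\sum_k\pi_k(1-\pi_k)^{n-1}\le N/n$.
Now take expectations.
\end{proof}

\section{Benchmarking the Main Bound}\label{sec:bench}

The next result shows that the exponent in Theorem~\ref{thm:main} cannot be lowered, even if we count only local minimizers.
Its proof is in Appendix~\ref{ap:lower}.

\begin{theorem}\label{thm:sharp}
For each $d$ there is a model satisfying Assumption~\ref{as:compact} with the following property.
For every sufficiently large multiple $m$ of $d$ and every $\sigma\in(0,1]$, there are a design and means $\mu_j\in[-1,1]$ such that, for independent responses $y_j\sim\mathcal N(\mu_j,\sigma^2)$, the local minimizers of \eqref{eq:ls} give at least
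\[
c\,\min\{m,\log(m/\sigma)\}^d
\]
distinct fits with probability at least $1/2$.
\end{theorem}

Taking $\sigma=2^{-m}$ gives order $m^d$ local minima.
Thus no polylogarithmic bound holds for all data, and the role of the noise in Theorem~\ref{thm:main} is essential.

\section{Case Study I: Cancer Drug Response Estimation}\label{sec:drug}

\subsection{Deterministic Framework}

The deterministic model in \cite{WWGLZ} describes the cell count at time $t$ and dose $w$ by
\[
f(t,w;\theta)=X_0\sum_{i=1}^Sp_ie^{\alpha_it}H_i(w)^t,
\qquad H_i(w)=b_i+\frac{1-b_i}{1+(w/E_i)^{n_i}},
\]
where $X_0$ is known, $H_i(0)=1$, and $p$ lies in the simplex.
Here $d=5S-1$.
Let the times lie in a compact interval, and let the doses lie in $\{0\}\cup[w_{\min},w_{\max}]$ with $w_{\min}>0$.

If the other parameters lie in a compact box with $0<b_i\le1$ and $E_i,n_i>0$, then Assumption~\ref{as:compact} holds.
(Near $w=0$, extend $f$ so that it is constant in $w$.)
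Under Assumption~\ref{as:noise}, Theorem~\ref{thm:main} gives $\E N\le C\log^{5S-1}(2mR/\sigma)$.
If instead $\alpha_i\in[0,1]$, $b_i\in(0,1]$ and $E_i,n_i\in(0,\infty)$, then Assumption~\ref{as:definable} holds and Theorem~\ref{thm:poly} applies.

\subsection{Stochastic Framework}

In the birth--death model of \cite{WWGLZ}, the variance also depends on the parameters.
With $q$ replicates $y_{j1},\dots,y_{jq}$ at each design point, the objective is, up to constants,
\begin{equation}\label{eq:nll}
L(\theta)=\sum_{j=1}^m\Bigl[\frac12\log v(x_j;\theta)
+\frac1q\sum_{l=1}^q\frac{(y_{jl}-\mu(x_j;\theta))^2}{2v(x_j;\theta)}\Bigr].
\end{equation}
A fit is now the list of fitted means and variances.

\begin{theorem}\label{thm:nll}
Suppose that $\mu$ and $v>0$ satisfy Assumption~\ref{as:compact}, that $q\ge3$, and that the $y_{jl}$ satisfy Assumption~\ref{as:noise}.
Then the conclusion of Theorem~\ref{thm:main} holds for \eqref{eq:nll}, with $C$ depending also on $q$.
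\end{theorem}

The proof is in Appendix~\ref{ap:main}.
The birth--death mean and variance are analytic on compact ranges of the kind above, since the singularity at equal birth and death rates is removable.
The theorem therefore applies, with $d=6S$, when the fitted observation variance is bounded away from zero.

\section{Case Study II: Heterogeneous Logistic Estimation}\label{sec:logistic}

Write $\varsigma(u)=1/(1+e^{-u})$.
After normalization, the second model of \cite{WWGLZ} is
\begin{equation}\label{eq:logistic}
f(t;\theta)=\sum_{i=1}^Sp_i\,\varsigma(\alpha_it-\beta_i),
\qquad p_i,\alpha_i,\beta_i\ge0,\quad \sum_ip_i=1,
\end{equation}
with $d=3S-1$.
The experiments in \cite{WWGLZ} also impose upper bounds on $\alpha_i$ and $\beta_i$.
Such bounds change the order of growth of the count, even when the model is correct.

\begin{theorem}\label{thm:logistic}
Fix $\sigma\in(0,1]$ and a parameter $\theta^*$ for which $f(\cdot;\theta^*)$ is not constant.
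Let $t_j=j/m$, and let the responses $y_j\sim\mathcal N(f(t_j;\theta^*),\sigma^2)$ be independent.
The following hold for large $m$, with constants independent of $m$.
\begin{itemize}
\item[(a)] Under fixed finite upper bounds on all $\alpha_i$ and $\beta_i$, we have $\E N\le C\log^{3S-1}m$.
\item[(b)] Without upper bounds, we have $c\,m^S\le\E N\le C\,m^{6S-2}$.
The lower bound holds for the fits given by local minimizers alone.
\end{itemize}
\end{theorem}

The upper bounds follow from Theorems~\ref{thm:main} and~\ref{thm:poly}.
The lower bound is proved in Appendix~\ref{ap:lower}.
It comes from staircases whose steep steps fit short runs of noise.

\section{Conclusion}\label{sec:concl}

For analytic models on compact domains, noisy data produce only polylogarithmically many stationary fits, whatever the design.
Without compactness the expected count can be polynomial, and for bounded definable models it is no larger than that.

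The results have limits.
We give no estimate of the constants, which may grow quickly with the number of parameters and the size of the domain.
The exponent $d$ is sharp for the class of models, but we do not claim that it is sharp for each model.
The bounds do not apply to noise-free data, such as those in the deterministic experiments of \cite{WWGLZ}.
Finally, a small number of local solutions does not imply that the best one has a large basin of attraction, so the results do not certify global optimality for a multi-start run.

\appendix
\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{equation}{0}
\section{Appendix}

Appendix~\ref{ap:square} reduces stationarity to a square system; Appendix~\ref{ap:span} proves the finite generation lemma; Appendix~\ref{ap:bezout} counts the solutions of analytic systems on subanalytic sets; Appendices~\ref{ap:main} and~\ref{ap:poly} prove the upper bounds; Appendix~\ref{ap:lower} proves the lower bounds.

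\subsection{Reduction to a Square System}\label{ap:square}

To cover both \eqref{eq:ls} and \eqref{eq:nll}, we consider objectives of the form
\begin{equation}\label{eq:general}
L(\theta)=\Lambda(F(\theta))-y^\top F(\theta),
\qquad (\partial_j\Lambda)(F(\theta))=g(x_j;\theta)=:G_j(\theta),
\end{equation}
where $\Lambda$ is differentiable and $g$ satisfies the same assumption as $f$.
Up to an additive constant, least squares is the case $\Lambda=\frac12\|\cdot\|^2$ and $g=f$.
For an index set $J$, write $F_J=(F_j)_{j\in J}$ and $y_J=(y_j)_{j\in J}$.

Let $Y$ be a cell inside the relative interior of a face of $\Theta$, and let $|J|=r$.
We call $(Y,J)$ \emph{adapted} if $F|_Y$ and $F_J|_Y$ both have rank $r$ everywhere.
There are then unique analytic functions $A_{ji}$ on $Y$ with
\[
\dd F_j=\sum_{i\in J}A_{ji}\,\dd F_i\quad\text{on the tangent spaces of }Y .
\]
Define $\Phi:Y\to\R^r$ by
\begin{equation}\label{eq:Phi}
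\Phi_i=G_i-\sum_{j\notin J}A_{ji}\,(y_j-G_j),\qquad i\in J.
\end{equation}
The map $\Phi$ does not depend on $y_J$.

A \emph{section} is a definable set $Z\subseteq Y$ that meets each fiber of $F_J|_Y$ in a finite set and meets every connected component of that fiber.
Its dimension is at most $r$.
We obtain a section by partitioning the fibers into cells and choosing a point in each cell.
By (D1) and (D2), this can be done in families, using only the data that define $Y$ and $F_J$.

\begin{lemma}\label{lem:square}
Let $(Y,J)$ be adapted, let $Z$ be a section, and let $\theta\in Y$ be stationary.
Then some $\theta'\in Z$ satisfies $F(\theta')=F(\theta)$, $A(\theta')=A(\theta)$ and $\Phi(\theta')=y_J$.
\end{lemma}

\begin{proof}
On the tangent space of $Y$ at $\theta$, we have
\[
0=-\dd L=\sum_j(y_j-G_j)\,\dd F_j=\sum_{i\in J}(y_i-\Phi_i)\,\dd F_i .
\]
The forms on the right are independent, so $\Phi(\theta)=y_J$.
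By the constant rank theorem, locally on $Y$ we can write $F=H\circ F_J$ with $H$ analytic, and then $A=H'\circ F_J$.
Hence $F$ and $A$ are constant on each connected component of a fiber of $F_J|_Y$.
So are $G=\nabla\Lambda\circ F$ and $\Phi$.
Choose $\theta'\in Z$ in the component of $\theta$.
\end{proof}

When $r=0$, a section has bounded cardinality by (D3), so $Y$ contributes at most $C$ fits.

We also use one fact from linear algebra.
A finite list of vectors contains a basis of its span in which all the vectors have coordinates in $[-1,1]$.
To see this, choose a basis of maximal volume and apply Cramer's rule.
We call any such basis \emph{dominant}.

\subsection{Uniform Finite Generation}\label{ap:span}

Let $\R\{u\}$ be the Noetherian local ring of convergent power series in finitely many variables $u$.
Order monomials by a weighted degree with positive weights, breaking ties lexicographically.
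The \emph{initial monomial} of a nonzero series is its smallest monomial.
We use the Grauert--Hironaka division theorem \cite{BM}.
Given nonzero $g_1,\dots,g_k\in\R\{u\}$, every $h\in\R\{u\}$ can be written as $\sum q_ig_i+\bar h$, where $q_i,\bar h\in\R\{u\}$ and no monomial of $\bar h$ is divisible by the initial monomial of any $g_i$.

\begin{lemma}\label{lem:local}
Let $h(x,z)\in\R\{x,z\}$.
There is a constant $K$ such that every finite set $\mathcal D\subset\{|x|<1/K\}$ has a subset $\mathcal I$ with $|\mathcal I|\le K$ and
\[
h(x,z)=\sum_{x'\in\mathcal I}a_{xx'}(z)\,h(x',z)\qquad\text{for all }x\in\mathcal D .
\]
Here the $a_{xx'}$ are holomorphic and bounded by $K$ on the complex ball $|z|<1/K$, and are real for real $z$.
\end{lemma}

\begin{proof}
Suppose not.
For each large $n$, let $\mathcal D_n$ be a set for which the conclusion fails with $K=n$.
We will pass to subsequences without changing notation.
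A \emph{bounded combination} will mean a linear combination whose coefficients are holomorphic in $z$, real for real $z$, and bounded on a fixed neighborhood of $0$, uniformly in large $n$ and in $x\in\mathcal D_n$.
Order the monomials in $z$ by degree and then lexicographically.

For $k=0,1,2,\dots$ we construct points $x_n^1,\dots,x_n^k\in\mathcal D_n$, numbers $\epsilon_n^1,\dots,\epsilon_n^k>0$, auxiliary real vectors $s_n\to0$, and convergent series $g_1(s,z),\dots,g_k(s,z)$ and $\rho(s,x,z)$ with the following properties.
\begin{itemize}
\item[(i)] The functions $\epsilon_n^ig_i(s_n,\cdot)$, and the functions $h(x,\cdot)-\rho(s_n,x,\cdot)$ for $x\in\mathcal D_n$, are bounded combinations of $h(x_n^1,\cdot),\dots,h(x_n^k,\cdot)$.
\item[(ii)] Each $g_i(0,\cdot)$ is nonzero.
Its initial monomial $z^{\nu_i}$ is not divisible by $z^{\nu_l}$ for any $l<i$.
No monomial of $\rho$ is divisible by any of $z^{\nu_1},\dots,z^{\nu_k}$.
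\item[(iii)] For each $i\le k$, we have $\rho(s_n,x,\cdot)=O(\epsilon_n^i)$ on a fixed complex neighborhood of $0$, uniformly in $x\in\mathcal D_n$.
\end{itemize}
For $k=0$, take $\rho=h$ and no auxiliary variables.
Suppose that stage $k$ has been constructed.

Write $\rho=\sum_\nu\rho_\nu(s,x)z^\nu$.
The ideal $\mathcal J$ generated by the $\rho_\nu$ is generated by those with $|\nu|\le e$, for some $e$.
A convergent series whose coefficients with respect to $z$ all lie in $\mathcal J$ belongs to $\mathcal J\,\R\{s,x,z\}$, by Krull's intersection theorem.
The part of $\rho$ of degree greater than $e$ in $z$ is a sum of such series, each multiplied by a monomial in $z$ of degree $e+1$.
It follows that
\begin{equation}\label{eq:krull}
\rho=\sum_{|\nu|\le e}\rho_\nu(s,x)\,u_\nu(s,x,z),
\qquad u_\nu=z^\nu+O(|z|^{e+1}),
\end{equation}
with convergent series $u_\nu$.
Set
\[
\epsilon_n^{k+1}=\max\{|\rho_\nu(s_n,x)|:x\in\mathcal D_n,\ |\nu|\le e\}.
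\]
If this number vanished for infinitely many $n$, then \eqref{eq:krull} and (i) would contradict the choice of $\mathcal D_n$.
So we may assume it is positive, and we let $x_n^{k+1}$ be a point where the maximum is attained.
By (iii) and Cauchy's estimates, $\epsilon_n^{k+1}=O(\epsilon_n^i)$ for $i\le k$.
Along a subsequence, the vectors
\[
\gamma_n=\bigl(\rho_\nu(s_n,x_n^{k+1})/\epsilon_n^{k+1}\bigr)_{|\nu|\le e}
\]
converge to some $\gamma\ne0$.

Enlarge the auxiliary variable to $s'=(s,\xi,\zeta)$, and put $s_n'=(s_n,x_n^{k+1},\gamma_n-\gamma)\to0$.
Define
\[
g_{k+1}(s',z)=\sum_{|\nu|\le e}(\gamma_\nu+\zeta_\nu)\,u_\nu(s,\xi,z).
\]
Then $\epsilon_n^{k+1}g_{k+1}(s_n',\cdot)=\rho(s_n,x_n^{k+1},\cdot)$.
By (i), this is a bounded combination of $h(x_n^1,\cdot),\dots,h(x_n^{k+1},\cdot)$.
Moreover, $g_{k+1}(0,z)=\sum\gamma_\nu z^\nu+O(|z|^{e+1})$.
Its initial monomial $z^{\nu_{k+1}}$ therefore has $\gamma_{\nu_{k+1}}\ne0$, and so $\rho_{\nu_{k+1}}\not\equiv0$.
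By (ii), this monomial is not divisible by any earlier $z^{\nu_i}$.

Give the variables $z$ weight one, and give $s'$ and $x$ a weight larger than all the $|\nu_i|$.
The initial monomial of $g_i$ in all the variables is then $z^{\nu_i}$.
Divide $u_\nu=\sum_{i\le k+1}q_{\nu i}g_i+\bar u_\nu$, and set $\rho'=\sum_{|\nu|\le e}\rho_\nu\bar u_\nu$.
The series $\rho'$ satisfies (ii) by construction.
It satisfies (iii) because $|\rho_\nu(s_n,x)|\le\epsilon_n^{k+1}$ on $\mathcal D_n$.
Finally, at $s'=s_n'$ and $x\in\mathcal D_n$,
\[
\rho-\rho'=\sum_{i\le k+1}\Bigl(\sum_{|\nu|\le e}\frac{\rho_\nu}{\epsilon_n^i}\,q_{\nu i}\Bigr)\epsilon_n^ig_i ,
\]
and the coefficients in parentheses are bounded.
This gives (i) and completes stage $k+1$.

We obtain an infinite sequence of monomials, none of which is divisible by an earlier one.
This contradicts Dickson's lemma.
\end{proof}

\begin{lemma}\label{lem:span}
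Under Assumption~\ref{as:compact}, $\Theta$ is covered by finitely many closed boxes $\mathcal B$, each with a complex neighborhood $\Omega_{\mathcal B}$, such that the following holds.
For every design and each $\mathcal B$, there is $I\subseteq\{1,\dots,m\}$ with $|I|\le C$ and
\begin{equation}\label{eq:span}
\dd F_j(\theta)=\sum_{k\in I}a_{jk}(\theta)\,\dd F_k(\theta),
\qquad \theta\in\mathcal B,\quad j=1,\dots,m.
\end{equation}
The $a_{jk}$ are holomorphic and bounded by $C$ on $\Omega_{\mathcal B}$, and are real at real points.
\end{lemma}

\begin{proof}
Near a point $(x^0,\theta^0)\in X\times\Theta$, apply Lemma~\ref{lem:local} to $h=v^\top\nabla_\theta f(x;\theta)$ with $z=(\theta-\theta^0,v)$.
Differentiating the resulting identity in $v$ at $v=0$ gives \eqref{eq:span} for the design points near $x^0$.
For fixed $\theta^0$, cover $X$ by finitely many such neighborhoods.
Take the union of the index sets and the intersection of the neighborhoods of $\theta^0$.
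Then use the compactness of $\Theta$.
\end{proof}

\subsection{A B\'ezout Bound Outside a Small Set}\label{ap:bezout}

We quote two results.
The first is the subanalytic preparation theorem \cite{LR}, in the multivariable form given in \cite{CM}.
Take finitely many globally subanalytic functions of $(s,u)$, with $u\in\R^r$.
Their domain splits into finitely many cells such that, on each cell whose fibers over $s$ are open, each function is zero or has the form
\[
a(s)\,|\tilde u|^{\kappa}\,U(\varphi(s,u)).
\]
Here the coordinates $\tilde u_l=u_l-c_l(s,u_1,\dots,u_{l-1})$ are nonzero and are common to all the functions.
The map $\varphi$ is bounded, with components $a_i(s)|\tilde u|^{\kappa_i}$, and all multi-exponents are rational.
The function $U$ is analytic and nonvanishing on a neighborhood of the closure of the range of $\varphi$.

The second is the Yomdin--Gromov lemma \cite{Gro,Bur}.
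A semialgebraic subset of a fixed cube, of dimension at most $r$, is a union of images of semialgebraic $C^2$ maps defined on cubes $(0,1)^{r'}$, $r'\le r$, whose first and second derivatives are bounded by one.
The number and complexity of these maps are bounded in terms of the cube and the complexity of the set.

\begin{lemma}\label{lem:bezout}
Let $(V_s)$ be a globally subanalytic family of subsets of a compact set $Q\subset\R^n$, each of dimension at most $r$, where $r\ge1$.
Let $\Omega$ be a complex neighborhood of $Q$.
There are $C,c>0$, depending only on these data, with the following property.
If $\Phi:\Omega\to\mathbb C^r$ is holomorphic, real at real points, and bounded by $M$, then for all $s$ and all integers $D\ge1$,
\[
\operatorname{vol}\bigl\{v\in\R^r:\#\bigl(V_s\cap\Phi^{-1}(v)\bigr)>CD^r\bigr\}\le CM^re^{-cD}.
\]
\end{lemma}

\begin{proof}
By scaling, we may assume $M=1$.
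We may also assume $D$ is large, since otherwise the claim follows by enlarging $C$.
Smooth pieces of dimension less than $r$ have images of measure zero, and we discard them throughout.

By cell decomposition, we may assume that $V_s$ is a graph over an open subset of a coordinate $r$-plane.
Apply the preparation theorem to its $n$ coordinate functions.
These are bounded, so their leading factors $a(s)|\tilde u|^\kappa$ are bounded and can be appended to $\varphi$.
Thus each piece of $V_s$ has the form $\Psi(\varphi(s,\cdot))$, where $\Psi$ is a fixed analytic map near the compact closure of the range of $\varphi$.
The range of $\varphi(s,\cdot)$ lies in
\[
W_s=\bigl\{(a_i(s)\,w^{\kappa_i})_i:w\in(0,\infty)^r\bigr\}.
\]
This set is semialgebraic, of dimension at most $r$, and of complexity independent of $s$.

Cover the closure of the range of $\varphi$ by finitely many small cubes $Q'$.
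We choose them so that $\Psi$ is holomorphic, with values in $\Omega$, on the concentric polydisc of four times the radius.
On $Q'$, the Taylor polynomial $P$ of $\Phi\circ\Psi$ of total degree $D$ has error at most $Ce^{-D}$.
Cover $W_s\cap Q'$ by Yomdin--Gromov charts $\phi:(0,1)^r\to W_s\cap Q'$.
It suffices to count the solutions of $H(u)=v$, where
\[
H=\Phi\circ\Psi\circ\phi,\qquad \tilde H=P\circ\phi,\qquad
\|H\|_{C^2}\le C,\qquad \|H-\tilde H\|_\infty\le Ce^{-D}.
\]

The graph of $\phi$ lies in a complex algebraic variety of dimension $r$ and bounded degree.
By B\'ezout's inequality, the generic fiber of $P$ on this variety has at most $CD^r$ points.
So $\tilde H=v$ has at most $CD^r$ solutions for almost every $v\in\R^r$.

Put $\eta=e^{-D/3}$.
Let $\mathcal E$ be the image under $H$ of the points that lie within $\eta$ of the boundary of the cube or satisfy $|\det H'|\le\eta$.
The area formula gives $\operatorname{vol}\mathcal E\le C\eta$.
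Let $v\notin\mathcal E$ and $H(u)=v$.
The smallest singular value of $H'(u)$ is at least $c_1\eta$.
For a small constant $c_2$, Taylor's theorem gives
\[
|H(u+e)-v-H'(u)e|\le\tfrac12|H'(u)e|\qquad\text{whenever }|e|\le2c_2\eta .
\]
Hence the open balls of radius $c_2\eta$ around the solutions of $H=v$ are disjoint.
Since $e^{-D}=\eta^3$ and $D$ is large, on the sphere $|e|=c_2\eta$ we also have
\[
|\tilde H(u+e)-v-H'(u)e|<|H'(u)e| .
\]
By Brouwer degree, each of the balls contains a solution of $\tilde H=v$.
Therefore $H=v$ has at most $CD^r$ solutions for almost every $v\notin\mathcal E$.
\end{proof}

\subsection{Counting on Compact Domains}\label{ap:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We work with the general objective \eqref{eq:general}.
Fix a box $\mathcal B$ and the index set $I$ from Lemma~\ref{lem:span}.
After refining the cover if necessary, the functions $g(x;\cdot)$, $x\in X$, are also holomorphic and uniformly bounded on $\Omega_{\mathcal B}$.
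Since $|I|\le C$, the maps $F_I$ belong to a fixed globally subanalytic family, whose parameter is $s=(x_k)_{k\in I}$.

Partition $\Theta\cap\mathcal B$ into cells compatible with the faces of $\Theta$.
Split each cell according to which set $J\subseteq I$ gives a dominant basis for the restrictions of $\dd F_k$, $k\in I$, to its tangent spaces.
Subcells of full dimension have the same tangent spaces, and we keep them.
We repeat the procedure on the subcells of lower dimension.
After at most $d$ repetitions, we have at most $C$ cells $Y$, each with a fixed set $J\subseteq I$ such that
\[
\dd F_k=\sum_{i\in J}B_{ki}\,\dd F_i\quad\text{on }Y,
\qquad |B_{ki}|\le1,\qquad k\in I,
\]
and the forms $\dd F_i$, $i\in J$, are independent on $Y$.
By \eqref{eq:span}, the pair $(Y,J)$ is adapted and $A_{ji}=\sum_{k\in I}a_{jk}B_{ki}$.
The cells with $r=|J|=0$ contribute at most $C$ fits, so let $r\ge1$.

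Choose a section $Z$ and set $V_s=\{(\theta,B(\theta)):\theta\in Z\}$.
The construction of $Y$, $B$ and $Z$ used only $F_I$.
Hence $V_s$ belongs to one of finitely many bounded globally subanalytic families, of dimension at most $r$, that depend only on the model.
The map \eqref{eq:Phi} is the restriction to $V_s$ of
\[
\Phi_i(\theta,B)=G_i(\theta)-\sum_{j\notin J}\sum_{k\in I}a_{jk}(\theta)\,B_{ki}\,\bigl(y_j-G_j(\theta)\bigr).
\]
Suppose $|y_j|\le T$ for all $j\notin J$, where $T\ge1$.
Then this map is holomorphic and bounded by $CmT$ on $\Omega_{\mathcal B}\times\{\max|B_{ki}|<2\}$.
Lemmas~\ref{lem:square} and~\ref{lem:bezout} give the following deterministic statement:
\begin{equation}\label{eq:slice}
\operatorname{vol}\bigl\{y_J:\ Y\text{ contributes more than }CD^r\text{ fits}\bigr\}\le C(mT)^re^{-cD}.
\end{equation}

The sets $Y$ and $J$ do not depend on the responses.
Given the other responses, $y_J$ has density at most $\sigma^{-r}$.
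Summing over the boxes and cells, and using Markov's inequality for the event $\max_j|y_j|>T$, we obtain
\[
\Pr(N>CD^d)\le\frac{mR}{T}+C\Bigl(\frac{mT}{\sigma}\Bigr)^de^{-cD}.
\]
Take $T=2mR/\delta$, and let $D$ be a sufficiently large constant multiple of $\log(2mR/(\sigma\delta))$, rounded up.
This proves the probability bound.
Integrating it over $\delta\in(0,1)$ gives the bound on $\E N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nll}]
Replace $X$ by $X\times\{1,2\}$.
At each original design point, use the two responses $q^{-1}\sum_ly_{jl}$ and $q^{-1}\sum_ly_{jl}^2$, and put
\[
(f_1,f_2)=\Bigl(\frac{\mu}{v},\,-\frac1{2v}\Bigr),\qquad (g_1,g_2)=(\mu,\ \mu^2+v).
\]
Then \eqref{eq:nll} has the form \eqref{eq:general}, where $\Lambda$ is the sum over the design points of
\[
-\frac{f_1^2}{4f_2}-\frac12\log(-2f_2).
\]
The pair $(f_1,f_2)$ determines $(\mu,v)$, and conversely.

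Restrict to the event that all $|y_{jl}|\le T$, whose complement has probability at most $qmR/T$.
Then \eqref{eq:slice} holds with $T^2$ in place of $T$.
By polar coordinates, the map from $q$ replicates to their two statistics sends Lebesgue measure to the density $c_q\,\hat s^{\,q-3}$, where $\hat s^{\,2}$ is the sample variance.
As $q\ge3$, on our event each pair of statistics has density at most $C(T/\sigma)^q$.

The set $J$ involves at most $r$ of these independent pairs.
Condition on the other pairs.
Integrate \eqref{eq:slice} over the at most $r$ remaining coordinates outside $J$, each of which lies in $[-T^2,T^2]$.
The probability of the exceptional set is at most $(CmT/\sigma)^Ce^{-cD}$.
We conclude as in the preceding proof, with $T=2qmR/\delta$.
\end{proof}

\subsection{Counting for Definable Models}\label{ap:poly}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
Consider lists $(I;j_1,\dots,j_s)$ of design indices with $|I|\le d$ and $s\le d$.
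By (D1), we can assign to each list a partition of $\Theta$ into at most $C$ cells, compatible with the faces, such that $F_J$ has constant rank on each cell for every subset $J$ of the list.
We arrange that appending an index refines the partition.
These cells belong to finitely many definable families that depend only on the model.

Fix any $\theta\in\Theta$.
Choose $I$ to index a dominant basis for $\dd F_1(\theta),\dots,\dd F_m(\theta)$.
Start with $s=0$, let $Y$ be the cell containing $\theta$, and let $r$ be the rank of $F_I|_Y$.
The rank of $F|_Y$ equals $r$ at $\theta$, and it is at least $r$ everywhere.

Suppose it exceeds $r$ somewhere.
Then $F_{I\cup\{j\}}|_Y$ has rank $r+1$ somewhere, for some $j$.
As $Y$ is connected and analytic, this holds on a dense open subset of $Y$, though not at $\theta$.
Append $j$ to the list.
The new cell containing $\theta$ cannot be open in $Y$, because $F_{I\cup\{j\}}$ has constant rank on it.
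So it has smaller dimension.
Repeating this step, we reach a cell $Y\ni\theta$ on which $F$ and $F_I$ have the same constant rank $r$, with
\[
s\le d-\dim Y\le d-r .
\]

Choose $J\subseteq I$ to index a dominant basis for the restrictions of $\dd F_k(\theta)$, $k\in I$, to the tangent space of $Y$.
Then $(Y,J)$ is adapted.
Composing the two dominant expansions gives $|A_{ji}(\theta)|\le d$ for all $j$ and $i$.
For each $r$, at most $Cm^{2d-r}$ pairs $(Y,J)$ arise in this way, and this collection does not depend on the responses.

It remains to show that each pair contributes at most $C(mR/\sigma)^r$ fits in expectation, counting only stationary points with all $|A_{ji}|\le d$.
This is clear if $r=0$.
Otherwise, choose a section and partition it into cells.
Cells of dimension less than $r$ almost surely contain no solution of $\Phi=y_J$.
For a cell $Z_0$ of dimension $r$, let $Z'$ be its subset on which all $|A_{ji}|\le d$.
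By Lemma~\ref{lem:square}, it suffices to count the solutions of $\Phi=y_J$ in $Z'$.
Conditioning on the responses outside $J$ and applying the area formula gives
\begin{equation}\label{eq:area}
\E\,\#\{\theta\in Z':\Phi(\theta)=y_J\}\le\sigma^{-r}\,\E\int_{Z'}\Bigl|\bigwedge_{i\in J}\dd\Phi_i\Bigr| .
\end{equation}

We have $\Phi_i=F_i-\sum_{j\notin J}y_jA_{ji}+\sum_{j\notin J}F_jA_{ji}$.
So the form in \eqref{eq:area} is a sum of at most $(2m)^r$ terms.
Each term is a product of at most $r$ responses times a form $\pm\dd h_1\wedge\dots\wedge\dd h_r$, where each $h_l$ is one of $F_i$, $A_{ji}$ and $F_jA_{ji}$.
The map $h=(h_1,\dots,h_r)$ is bounded by $C$ on $Z'$.
On $Z_0$ it is defined using only boundedly many design points, so it belongs to one of finitely many fixed definable families.
By (D3), its fibers have at most $C$ isolated points.
A second application of the area formula gives
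\[
\int_{Z'}|\dd h_1\wedge\dots\wedge\dd h_r|\le C .
\]
By H\"older's inequality, the product of responses has expected absolute value at most $R^r$.
Thus \eqref{eq:area} is at most $C(mR/\sigma)^r$.
Multiplying by $Cm^{2d-r}$ and summing over $r\le d$ proves the theorem.
\end{proof}

\subsection{Lower Bounds}\label{ap:lower}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $X=[0,2\pi]\times\{1,\dots,d\}$ and $\Theta=[0,2\pi]^d$, and define
\[
f((t,i);\theta)=P(t-\theta_i),\qquad
P(t)=\frac3{5-4\cos t}=\sum_{j\in\mathbb Z}2^{-|j|}e^{\mathrm ijt}.
\]
Write $m=nd$.
For each $i$, use the times $t_l=2\pi l/n$, $1\le l\le n$, and the means $\cos(kt_l)$, where
\[
k=\Bigl\lfloor\min\Bigl\{\frac n4,\ \log_2\frac{\sqrt n}{24d\sigma}\Bigr\}\Bigr\rfloor .
\]
The objective is a sum $\sum_iL_i(\theta_i)$.
The Fourier coefficients of $P^2$ are $O((1+|j|)2^{-|j|})$.
Discrete orthogonality therefore gives, uniformly in $\vartheta$,
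\[
\frac1nL_i(\vartheta)=\text{const}-2^{-k}\cos(k\vartheta)+O(2^{-n/2})-\Xi_i(\vartheta),
\qquad \Xi_i(\vartheta)=\frac\sigma n\sum_lZ_{il}P(t_l-\vartheta),
\]
where the $Z_{il}$ are independent standard normal variables.
Expanding $P$ in its Fourier series shows that $\E\sup|\Xi_i|\le3\sigma/\sqrt n$.
So, with probability at least $1/2$, every $\sup|\Xi_i|$ is at most $6d\sigma/\sqrt n\le2^{-k}/4$.

On this event, and for large $n$, each $L_i$ is smaller at $2\pi l/k$ than at both points $(2l\pm1)\pi/k$, for $l=1,\dots,k-1$.
Hence $L$ has at least $(k-1)^d$ interior local minimizers.
Their fits are distinct, since the values $\cos(t_l-\theta_i)$ determine $\theta_i\in(0,2\pi)$.
Finally, $k-1\ge c\min\{m,\log(m/\sigma)\}$ for large $m$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:logistic}]
Constants in this proof may depend on $S$, $\theta^*$ and $\sigma$.
The function $\mu=f(\cdot;\theta^*)$ is strictly increasing, with values in $(0,1)$.
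Write $y_j=\mu(t_j)+\sigma Z_j$.
Choose integers
\[
k_i\in\Bigl[\frac{(3i-2)m}{3S},\ \frac{(3i-1)m}{3S}\Bigr],\qquad i=1,\dots,S .
\]
For $1\le i<S$, let $J_i=\{k_i+1,\dots,k_{i+1}\}$, and let $\ell_i^0$ be the average of $\mu(t_j)$ over $J_i$.
Put $\ell_0^0=0$ and $\ell_S^0=1$.
Then $p_i^0=\ell_i^0-\ell_{i-1}^0\ge c$.

Parametrize the model by
\[
F_j=\sum_i(\ell_i-\ell_{i-1})\,\varsigma\bigl(a_i(j-k_i)-b_i\bigr),\qquad \ell_0=0,\quad\ell_S=1,
\]
so that $\alpha_i=a_im$ and $\beta_i=a_ik_i+b_i$.
Use the coordinates $w=(\sqrt m(\ell-\ell^0),\,a-\mathbf 1,\,b)$, and let $F^0$ be the fit at $w=0$.
For large $m$, the ball $|w|\le1/4$ lies in the interior of $\Theta$.
Put $\omega_j=\sum_ie^{-|j-k_i|/2}$.
On this ball,
\begin{equation}\label{eq:stairs}
F_j-F_j^0=\sum_{i<S}(\ell_i-\ell_i^0)\mathbf 1_{J_i}(j)
+\sum_ip_i^0\bigl[\varsigma(a_i(j-k_i)-b_i)-\varsigma(j-k_i)\bigr]+O(m^{-1/2}\omega_j).
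\end{equation}
The first sum has squared norm at least $cm|\ell-\ell^0|^2$.
The second is $O(\omega_j)$.
Its entries at $j=k_i$ and $j=k_i+1$ show that its squared norm is at least $c(|a-\mathbf 1|^2+|b|^2)-o(1)$.
The inner product of the two sums is $O(m^{-1/2})$.
Hence $\|F-F^0\|^2\ge c_0>0$ on the sphere $|w|=1/4$, for large $m$.

By the choice of $\ell_i^0$, we have $\sum_{j\in J_i}(y_j-F_j^0)=\sigma\sum_{j\in J_i}Z_j+O(1)$.
Thus \eqref{eq:stairs} also gives
\begin{equation}\label{eq:cross}
|\langle y-F^0,F-F^0\rangle|\le\frac C{\sqrt m}\sum_{i<S}\Bigl|\sum_{j\in J_i}Z_j\Bigr|+C\sum_j\omega_j|y_j-F_j^0|+o(1).
\end{equation}
Fix a small $\epsilon>0$.
Call $j$ \emph{near} if it is within $K$ of some $k_i$, and \emph{far} otherwise.
Consider three events:
\begin{itemize}
\item[(1)] $|\sum_{j\in J_i,\ j\text{ far}}Z_j|\le\epsilon\sqrt m$ for all $i<S$;
\item[(2)] $\sum_{j\text{ far}}\omega_j|y_j-F_j^0|\le\epsilon$;
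\item[(3)] $|y_j-F_j^0|\le\epsilon$ for all near $j$.
\end{itemize}
Event (1) has probability at least some $c(\epsilon)>0$, independently of $K$ and $m$.
By Markov's inequality, we can fix $K$ so that (2) fails with probability at most $c(\epsilon)/2$.
Event (3) is independent of the other two.
It involves boundedly many responses, so its probability is bounded below.
All three events therefore occur with probability at least $c>0$.

When they occur, \eqref{eq:cross} is at most $C\epsilon+o(1)$, with $C$ independent of $K$.
For small $\epsilon$ and large $m$, it follows that
\[
L(w)-L(0)=\tfrac12\|F-F^0\|^2-\langle y-F^0,F-F^0\rangle>0\qquad\text{on }|w|=1/4 .
\]
So $L$ has a local minimizer inside the ball.

Now restrict the $k_i$ to multiples of a large constant $K_1$.
A fit from the ball increases by at least $c$ between the indices $k_i$ and $k_i+1$.
At every other multiple of $K_1$, the corresponding increase is $O(e^{-K_1/2})$.
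Different tuples $(k_1,\dots,k_S)$ therefore give different fits.
There are at least $cm^S$ tuples, and linearity of expectation completes the proof.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AHW} P.~Auer, M.~Herbster and M.~K. Warmuth. Exponentially many local minima for single neurons. \emph{Advances in Neural Information Processing Systems} 8, 1996.
\bibitem{BLN} S.~Basu, A.~Lerario and A.~Natarajan. Zeroes of polynomials on definable hypersurfaces: pathologies exist, but they are rare. \emph{Q. J. Math.} 70, 2019.
\bibitem{BM} E.~Bierstone and P.~D. Milman. Relations among analytic functions I. \emph{Ann. Inst. Fourier} 37, 1987.
\bibitem{BN} G.~Binyamini and D.~Novikov. Complex cellular structures. \emph{Ann. of Math.} 190, 2019.
\bibitem{BPPSS} L.~Buhovsky, I.~Polterovich, L.~Polterovich, E.~Shelukhin and V.~Stojisavljevi\'c. Persistent transcendental B\'ezout theorems. \emph{Forum Math. Sigma} 12, 2024.
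\bibitem{BET} P.~B\"urgisser, A.~A. Erg\"ur and J.~Tonelli-Cueto. On the number of real zeros of random fewnomials. \emph{SIAM J. Appl. Algebra Geom.} 3, 2019.
\bibitem{Bur} D.~Burguet. A proof of Yomdin--Gromov's algebraic lemma. \emph{Israel J. Math.} 168, 2008.
\bibitem{CM} R.~Cluckers and D.~J. Miller. Stability under integration of sums of products of real globally subanalytic functions and their logarithms. \emph{Duke Math. J.} 156, 2011.
\bibitem{CPW} R.~Cluckers, J.~Pila and A.~Wilkie. Uniform parameterization of subanalytic sets and diophantine applications. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 2020.
\bibitem{DHOST} J.~Draisma, E.~Horobe\c t, G.~Ottaviani, B.~Sturmfels and R.~R. Thomas. The Euclidean distance degree of an algebraic variety. \emph{Found. Comput. Math.} 16, 2016.
\bibitem{vdD} L.~van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
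\bibitem{vdDM} L.~van den Dries and C.~Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84, 1996; and On the real exponential field with restricted analytic functions. \emph{Israel J. Math.} 85, 1994.
\bibitem{Gro} M.~Gromov. Entropy, homology and semialgebraic geometry. \emph{Ast\'erisque} 145--146, 1987.
\bibitem{Kho} A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{LL} P.~Lezeau and M.~Lotz. Tubular neighbourhoods of Pfaffian sets and applications to neural networks. arXiv:2607.08370, 2026.
\bibitem{LR} J.-M. Lion and J.-P. Rolin. Th\'eor\`eme de pr\'eparation pour les fonctions logarithmico-exponentielles. \emph{Ann. Inst. Fourier} 47, 1997.
\bibitem{MBM} S.~Mei, Y.~Bai and A.~Montanari. The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46, 2018.
\bibitem{Sontag} E.~D. Sontag. Critical points for least-squares problems involving certain analytic functions, with applications to sigmoidal nets. \emph{Adv. Comput. Math.} 5, 1996.
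\bibitem{WWGLZ} C.~Wu, N.~Wang, C.~Garner, K.~Leder and S.~Zhang. Novel optimization techniques for parameter estimation. arXiv:2407.04235, 2024.
\bibitem{YC} Y.~Yomdin and G.~Comte. \emph{Tame Geometry with Application in Smooth Analysis}. Lecture Notes in Mathematics 1834, Springer, 2004.
\end{thebibliography}

\end{document}
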